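# An Angle Restart Test Can Destroy the Quadratic Termination of Beale's Three-term Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

With exact line searches, Beale's three-term method minimizes a strictly convex quadratic in finitely many steps from any initial descent direction. Dai and Yuan proposed restarting three-term methods when the cosine of the angle between the latest direction and the restart direction falls below a constant $-c$, where $0<c<1$. We show that Beale's method with this test terminates from all starts, on all such quadratics in $n$ variables with condition number at most $\kappa$, if and only if $n\le3$ or $\kappa\le(1+c)/(1-c)$. For $n=4$ the worst-case linear convergence factor is $\sqrt{1-c}$. For $n\ge10$, fixed $c$ and large $\kappa$, the worst-case number of iterations needed to reach relative accuracy $\varepsilon$ is of order $\kappa\ln(1/\varepsilon)$, as for steepest descent.

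**Key words:** unconstrained optimization, conjugate gradient, restart, quadratic termination, rate of convergence.

**AMS classification:** 65K05, 90C30.

## 1. Introduction

Conjugate gradient methods for the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

generate points

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. On a strictly convex quadratic, the classical two-term method with exact line searches terminates if $d_1=-g_1$. Other initial directions arise when the iterates enter, from outside, a region where $f$ is quadratic, and the convergence may then be only linear (see [3; 9]). Beale [1] removed this defect by using

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_t, \tag{1.3}$$

where $d_t$ is the restart direction and

$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \gamma_{t+1}=0,\qquad \gamma_k=\frac{g_k^Ty_t}{d_t^Ty_t}\quad(k>t+1). \tag{1.4}$$

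Powell [10] supplied practical tests for renewing $t$.

In their global convergence analysis of general three-term methods, Dai and Yuan [5] introduced different tests. They renew $t$ as soon as one of the relations

$$k-t\le n, \tag{1.5}$$

$$d_{k-1}^Td_t\ge-c\,\|d_{k-1}\|\,\|d_t\|, \tag{1.6}$$

$$|g_k^Td_t|\le\sigma|g_t^Td_t| \tag{1.7}$$

fails, where $c\in(0,1)$, $\sigma>0$ and the norm is Euclidean. They expected (1.6) and (1.7) to help in the design of more efficient methods.

We ask whether these tests preserve the property for which the third term was invented. A single failure of (1.6) only postpones termination, so the question is whether it can fail infinitely often on one quadratic, and at what cost. We determine exactly the dimensions and condition numbers for which this can happen. We also show that for $n\ge10$ the test raises the worst-case dependence on the condition number from at most $\sqrt\kappa$ to $\kappa$.

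Reference [4] showed that the Beale-Powell algorithm may fail on general nonquadratic functions. References [6] and [2] studied quadratics with periodic restarts along $-g_k$. Recently, [8] proved lower bounds of order $\kappa\ln(1/\varepsilon)$ for subspace methods with a short memory fixed in advance. For the two-term plane search, that bound holds even on functions that are quadratic near the minimizer. In our setting the underlying method terminates from every start on a quadratic, and the slowdown is caused entirely by an adaptive test. Our examples are runs that repeat up to a scaling and an orthogonal map. This idea goes back to [3] and is also used in [8]. The new ingredient is a construction of such runs in which the third term is active and reverses the restart direction.

## 2. Preliminaries

Except in Corollary 3.4, line searches are exact and the objective function is

$$q(x)=\tfrac12x^TAx, \tag{2.1}$$

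where $A$ is symmetric positive definite. The constants $c\in(0,1)$ and $\sigma>0$ are fixed.

**Algorithm 2.1** *Choose $x_1$ and a descent direction $d_1$, set $t=1$, and compute $x_2$. For $k=2,3,\dots$, stop if $g_k=0$. Otherwise, set $t=k-1$ if one of (1.5)–(1.7) fails, and then compute $d_k$ and $x_{k+1}$ by (1.2)–(1.4).*

The following facts are classical; see [1; 10].

**Lemma 2.2** *Suppose that $d_{t+1},\dots,d_k$ are computed with the same $t$, where $k>t$. Then $d_t,\dots,d_k$ are mutually conjugate and orthogonal to $g_{k+1}$, the gradients $g_{t+1},\dots,g_{k+1}$ are mutually orthogonal, and $g_k^Td_k=-\|g_k\|^2$. In particular, $d_k$ is the unique vector in $-g_k+\mathrm{span}\{d_t,\dots,d_{k-1}\}$ that is conjugate to $d_t,\dots,d_{k-1}$.*

Thus on a quadratic only (1.6) can cause a restart.

While $t$ is unchanged, the method is the conjugate gradient method deflated by $d_t$ (see [11]). That is, it is the classical method applied to $v\mapsto\min_\alpha q(x_{t+1}+v+\alpha d_t)$ on $d_t^\perp$. This quadratic has condition number at most $\mathrm{cond}(A)$. So if $\mathrm{cond}(A)\le\kappa$, the usual bound

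$$q(x_{t+1+j})\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2j}q(x_{t+1}) \tag{2.2}$$

holds until the next restart.

If $t\ge2$, Lemma 2.2 applied before the restart gives $g_t^Tg_{t+1}=0$ and $d_t^Ty_t=\|g_t\|^2$. Hence

$$d_{t+1}^Td_t=\beta_{t+1}\|d_t\|^2=\frac{\|g_{t+1}\|^2}{\|g_t\|^2}\|d_t\|^2>0, \tag{2.3}$$

$$d_{t+2}^Td_t=(\beta_{t+2}\beta_{t+1}+\gamma_{t+2})\|d_t\|^2=\frac{\|g_{t+2}\|^2-g_{t+2}^Tg_t}{\|g_t\|^2}\|d_t\|^2. \tag{2.4}$$

We now prepare the construction. Its data are:

- an integer $m\ge2$ and a number $r\in(0,1)$;
- positive numbers $a_0,\dots,a_{m-1}$ and $h_0,\dots,h_{m-1}$;
- real numbers $w_1,\dots,w_{m-1}$ with nonzero sum.

Put $h=h_{m-1}$ and $\xi_j=1-w_1-\dots-w_j$, with $\xi_0=1$. Let $u_0,\dots,u_{m-1}$ be the coordinate vectors of $R^m$, scaled so that $\|u_j\|^2=1/a_j$, and let

$$J=\sum_{j=0}^{m-2}\frac{(u_{j+1}-u_j)(u_{j+1}-u_j)^T}{h_j}. \tag{2.5}$$

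This unreduced tridiagonal matrix has simple eigenvalues $0=\lambda_0<\dots<\lambda_{m-1}$. In the variables $\phi_j=u_j^Tx$, row $j$ of $Jx=\lambda x$ reads

$$\frac{\phi_j-\phi_{j-1}}{h_{j-1}}+\frac{\phi_j-\phi_{j+1}}{h_j}=\lambda a_j\phi_j, \tag{2.6}$$

where the first fraction is omitted for $j=0$ and the second for $j=m-1$.

Let the polynomials $R_j(\lambda)$ solve rows $0,\dots,m-2$ with $R_0=1$. Let $T_j(\lambda)$ solve rows $1,\dots,m-1$ with $T_{m-1}=1$. By (2.6), their Wronskian is independent of $j$:

$$W:=\frac{R_jT_{j+1}-R_{j+1}T_j}{h_j}=\lambda\sum_{i=0}^{m-1}a_iR_i. \tag{2.7}$$

Its zeros are the $\lambda_i$. Substitution in (2.6) gives the standard formula

$$u_i^T(\lambda I-J)^{-1}u_j=R_iT_j/W\qquad(i\le j). \tag{2.8}$$

Define

$$R=\sum_{j=1}^{m-1}w_jR_j,\quad T=\sum_{j=1}^{m-1}w_jT_j,\quad P=\frac{T-T_0R}{W},\quad Q=\frac{R-R_{m-1}T}{W}+hT, \tag{2.9}$$

and

$$F_\pm=-r\,\frac{rP\pm Q}{R\mp rT},\qquad \delta_i=r\,\frac{1-R(\lambda_i)}{R_{m-1}(\lambda_i)}. \tag{2.10}$$

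Since $R_j(0)=1$, we have $\delta_0=r\xi_{m-1}$.

**Lemma 2.3** *Suppose that*

*(i) $F_\pm(\lambda)=\sum_{l=1}^{n_\pm}\mu_l^\pm/(\lambda-\theta_l^\pm)$, where all $\mu_l^\pm$ and $\theta_l^\pm$ are positive and an empty sum is allowed;*

*(ii) $-1<\delta_0<-c$, and $|\delta_i|\le1$ for $i\ge1$;*

*(iii) $\xi_j\ge0$ for $j\le m-2$.*

*Let $\mathcal I=\{i:|\delta_i|<1\}$ and $n=m+n_++n_-+|\mathcal I|$. Then there exist a positive definite $A$ of order $n$, an orthogonal $O$ commuting with $A$, and a run of Algorithm 2.1 that is restarted by (1.6) every $m$ steps and satisfies*

$$x_{k+m}=rOx_k\ne0\quad\text{for all }k\ge1. \tag{2.11}$$

**Proof** *Step 1: the matrix.* On $R^m\oplus R^{n_+}\oplus R^{n_-}\oplus R^{\mathcal I}$ let

$$A_0=J\oplus\mathrm{diag}(\theta_l^+)\oplus\mathrm{diag}(\theta_l^-)\oplus\mathrm{diag}(\lambda_i)_{i\in\mathcal I}.$$

Let $v_i$ be a unit eigenvector of $J$ for $\lambda_i$, and put $\nu_i=(u_{m-1}^Tv_i)^2>0$. In the last three summands take, respectively, the vectors

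$$b_+=\Big(\sqrt{\mu_l^+/2}\Big)_l,\qquad b_-=\Big(\sqrt{\mu_l^-/2}\Big)_l,\qquad b=\Big(\sqrt{\nu_i(1-\delta_i^2)}\Big)_{i\in\mathcal I}.$$

Define $u_m=b_++b_-$ and

$$p=r\Big(u_0-\sum_{j=1}^{m-1}w_ju_j\Big)+b_+-b_-+b,\qquad p'=u_m-u_{m-1},$$

$$U=[\,p,\ p'\,],\qquad A=A_0+UU^T/h. \tag{2.12}$$

Let $z$ be the multiple of the coordinate vector with index $0\in\mathcal I$ for which $p^Tz=-r$. Put

$$D_{-1}=z,\qquad D_j=\sum_{i=0}^ja_iu_i+\xi_jz\quad(0\le j\le m-1).$$

The kernel of $A_0$ is spanned by $D_{-1}$ and $D_{m-1}$, and

$$U^TD_{-1}=(-r,0)^T,\qquad U^TD_{m-1}=(0,-1)^T. \tag{2.13}$$

As $A_0$ is positive semidefinite, $A$ is positive definite.

*Step 2: the symmetry.* Let $\lambda$ be large. Put $G=(\lambda I-A_0)^{-1}$, $H=(\lambda I-A)^{-1}$ and $K=hI-U^TGU$. The Woodbury formula gives

$$H=G+GUK^{-1}U^TG,\qquad U^TH=hK^{-1}U^TG. \tag{2.14}$$

By (i),

$$F:=u_m^TGu_m=\tfrac12(F_++F_-),\qquad X:=u_m^TGp=\tfrac12(F_+-F_-).$$

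Since $v_i^Tu_j=R_j(\lambda_i)v_i^Tu_0$, we have $v_i^Tp=\delta_iv_i^Tu_{m-1}$. The choice of $b$ therefore gives

$$p^TGp=\sum_i\frac{\nu_i}{\lambda-\lambda_i}+F=p'^TGp'.$$

With (2.8), this shows that

$$K_{11}=K_{22}=h-\frac{R_{m-1}}W-F,\qquad K_{12}=K_{21}=\frac{r(1-R)}W-X. \tag{2.15}$$

Put $\tau=rT/R$. By (2.10), $(F\pm X)(1\mp\tau)=-r(rP\pm Q)/R$. Adding and subtracting these two identities and using (2.9), we get

$$F-\tau X=\frac{r^2T_0-r\tau}{W},\qquad X-\tau F=\frac{\tau R_{m-1}-r}{W}-\tau h. \tag{2.16}$$

Next, $U^TGu_m=(X,F)^T$. Set

$$\eta=U^TG(ru_0)=\Big(\frac{r^2(T_0-T)}W,\ -\frac rW\Big)^T,\qquad \eta'=(F,X)^T.$$

Relations (2.15) and (2.16) give $\eta-\eta'=\tau(K_{12},K_{22})^T$, that is,

$$K^{-1}(\eta-\eta')=(0,\tau)^T. \tag{2.17}$$

The matrix $K$ commutes with the interchange of the two coordinates. So (2.14), (2.16) and (2.17) yield

$$\begin{aligned}
p^THp-p'^THp'&=h^2\big[(K^{-1})_{11}-(K^{-1})_{22}\big]=0,\\
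p^TH(ru_0)-p'^THu_m&=h\,(1,0)K^{-1}(\eta-\eta')=0,\\
r^2u_0^THu_0-u_m^THu_m&=r^2T_0/W-F+(\eta+\eta')^TK^{-1}(\eta-\eta')\\
&=r^2T_0/W-F+\tau(X-r/W)=0.
\end{aligned}$$

These are identities between rational functions of $\lambda$. Taking residues, we see that the projections of the pairs $(ru_0,p)$ and $(u_m,p')$ on any eigenspace of $A$ have the same Gram matrix. Hence there is an orthogonal $O$, preserving each eigenspace, such that

$$u_m=rOu_0,\qquad p'=Op. \tag{2.18}$$

*Step 3: the run.* Put $Y_{-1}=p/r$, $h_{-1}=h/r^2$, and $Y_j=u_{j+1}-u_j$ for $0\le j\le m-1$. Then

$$A=B+\sum_{j=-1}^{m-1}Y_jY_j^T/h_j,$$

where $B$ is $A_0$ with the block $J$ replaced by zero. From the definitions, $BD_j=0$, $Y_j^TD_j=-1$, and $Y_i^TD_j=0$ for $i\ne j$. Therefore

$$AD_j=-Y_j/h_j\qquad(-1\le j\le m-1), \tag{2.19}$$

and the $D_j$ are mutually conjugate.

Take $x_1=A^{-1}(u_0-Y_{-1})$ and $d_1=-z$, so that $g_1^Td_1=-1$. By (2.19), the step $-h_{-1}z$ leads to the gradient $u_0$, which is orthogonal to $z$. Hence $g_2=u_0$.

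We claim that

$$d_{j+2}=-D_j/a_j,\qquad g_{j+3}=u_{j+1}\qquad(0\le j\le m-1). \tag{2.20}$$

Suppose this holds for all smaller indices. Since $D_i^Tz=\xi_i\|z\|^2$, condition (iii) shows that $d_{j+2}$ is still computed with $t=1$. The vector $-D_j/a_j$ lies in $-u_j+\mathrm{span}\{D_{-1},\dots,D_{j-1}\}$ and is conjugate to that span, so it equals $d_{j+2}$ by Lemma 2.2. The step $-h_jD_j$ leads to the gradient $u_{j+1}$, which is orthogonal to $D_j$, so it is the exact step. This proves (2.20).

By (2.18) and (2.19),

$$g_{m+1}=u_m-p'=rOg_1,\qquad D_{m-1}=Oz/r. \tag{2.21}$$

The cosine of the angle between $d_{m+1}$ and $d_1$ is thus $r\xi_{m-1}=\delta_0<-c$. So (1.6) fails at $k=m+2$, and $t$ becomes $m+1$.

At this point $x_{m+1}=rOx_1$, and $d_{m+1}$ is a positive multiple of $Od_1$. The algorithm commutes with the map $rO$, and its iterates are unaffected by a positive scaling of $d_t$. The cycle therefore repeats, which gives (2.11). $\square$

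Such an example extends to any larger dimension with the same condition number. One repeats an eigenvalue of $A$ and gives $x_1$ and $d_1$ zero components in the new coordinates.

## 3. Termination and rate of the method (1.3)

We first determine when termination is guaranteed.

**Theorem 3.1** *Let $n\ge1$ and $\kappa\ge1$. Algorithm 2.1 with exact line searches terminates for every quadratic (2.1) on $R^n$ with $\mathrm{cond}(A)\le\kappa$, every $x_1$ and every descent direction $d_1$, if and only if*

$$n\le3\qquad\text{or}\qquad\kappa\le\frac{1+c}{1-c}. \tag{3.1}$$

*When (3.1) holds, at most $n+1$ steps are taken.*

**Proof** Wielandt's inequality [7] states that if $M$ is positive definite with condition number at most $\kappa$ and $x^Ty=0$, then

$$|x^TMy|\le\frac{\kappa-1}{\kappa+1}\sqrt{(x^TMx)(y^TMy)}.$$

Apply it with $M=A^{-1}$, $x=A^{1/2}d_{k-1}$ and $y=A^{1/2}d_t$, where $k-1>t$. If $\kappa\le(1+c)/(1-c)$, it shows that (1.6) never fails, so $n$ steps suffice.

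For $n\le2$, termination precedes any restart. For $n=3$, either $d_1,d_2,d_3$ are conjugate or $t$ becomes $2$ at $k=3$. In the latter case (2.3) excludes a restart at $k=4$, so four steps suffice.

For the converse it is enough to treat $n=4$. Choose $\hat c\in(c,1)$ and $r\in(0,1-\hat c)$, and put $s=r/(1-\hat c-r)$. We apply Lemma 2.3 with

$$m=2,\quad a_0=h_0=1,\quad a_1=1/s,\quad h_1=r,\quad w_1=1+\hat c/r. \tag{3.2}$$

By (2.6), (2.7) and (2.9), we have $R=w_1(1-\lambda)$, $T=P=w_1$ and $Q=rw_1$. Also $\lambda_1=1+s$. Hence

$$F_+=\frac{2r^2}{\lambda-(1-r)},\qquad F_-=0,\qquad\delta_0=-\hat c,\qquad\delta_1=-\frac rs-rw_1=-1.$$

All assumptions of the lemma hold, and the dimension is $2+1+0+1=4$.

Since $\nu_0=s/(1+s)=r/(1-\hat c)$, the matrix (2.12) is

$$A=Y_0Y_0^T+\mathrm{diag}(0,0,1-r,0)+(pp^T+p'p'^T)/r, \tag{3.3}$$

where

$$Y_0=(-1,\sqrt s,0,0)^T,\quad p=\big(r,\,-(r+\hat c)\sqrt s,\,r,\,\sqrt{r(1+\hat c)}\big)^T,\quad p'=(0,-\sqrt s,r,0)^T.$$

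As $r\to0$, the first two terms of (3.3) add up in the limit to $\mathrm{diag}(1,0,1,0)$, while

$$\frac p{\sqrt r}\to\frac{(0,-\hat c,0,\sqrt{1-\hat c^2})^T}{\sqrt{1-\hat c}},\qquad \frac{p'}{\sqrt r}\to\frac{(0,-1,0,0)^T}{\sqrt{1-\hat c}}.$$

So the eigenvalues of $A$ tend to $1,1,1$ and $(1+\hat c)/(1-\hat c)$. If $\kappa>(1+c)/(1-c)$, take $\hat c$ close to $c$ and then $r$ small. This gives a nonterminating run with $\mathrm{cond}(A)\le\kappa$. $\square$

In the smallest dimension where termination is lost, the worst rate depends on $c$ alone.

**Theorem 3.2** *Let $n=4$. Every nonterminating run of Algorithm 2.1 with exact line searches on a quadratic (2.1) satisfies*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\sqrt{1-c}. \tag{3.4}$$

*Every number in $(0,\sqrt{1-c})$ is the limit of $\|g_k\|^{1/k}$ for some such run.*

**Proof** Let $2\le t_1<t_2<\cdots$ be the restart indices after the initial one, and let $t=t_i$. By (2.3), the test (1.6) holds at $k=t+2$. It must fail at $k=t+3$, since four conjugate directions would give termination. Thus $t_{i+1}=t_i+2$.

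Put

$$\rho_i=\|g_{t_{i+1}}\|/\|g_{t_i}\|,\qquad\omega_i=\|d_{t_i}\|/\|g_{t_i}\|\ge1.$$

The failure of (1.6), relation (2.4) and the Cauchy-Schwarz inequality give

$$c\|d_{t+2}\|<(\rho_i-\rho_i^2)\|d_t\|,$$

which is equivalent to

$$\rho_i+c\,\omega_{i+1}/\omega_i<1. \tag{3.5}$$

Average (3.5) over $i=1,\dots,j$ and apply the arithmetic-geometric mean inequality to each of the two sums. We obtain

$$\big(\|g_{t_{j+1}}\|/\|g_{t_1}\|\big)^{1/j}<1-c\,(\omega_{j+1}/\omega_1)^{1/j}\le1-c\,\omega_1^{-1/j}.$$

This proves (3.4) along the restart indices. It follows for the whole sequence because $q(x_k)$ decreases and $\|g_k\|^2/q(x_k)$ lies between positive constants.

Given $r\in(0,1-c)$, choose $\hat c\in(c,1-r)$ in (3.2). Then $\|g_{k+2}\|=r\|g_k\|$ for all $k$, so $\|g_k\|^{1/k}\to\sqrt r$. $\square$

By (3.5), restarts every two steps force progress at a rate independent of the condition number. This is no longer true for restarts every three steps.

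**Theorem 3.3** *There are positive constants $C$ and $\kappa_0>C$, depending only on $c$, with the following property. For all $n\ge10$ and $\kappa\ge\kappa_0$, there exist a quadratic (2.1) with $\mathrm{cond}(A)\le\kappa$, a point $x_1$ and a descent direction $d_1$ for which Algorithm 2.1 with exact line searches gives*

$$q(x_{k+3})=(1-C/\kappa)^2\,q(x_k)>0\quad\text{for all }k\ge1. \tag{3.6}$$

*Consequently, for such $n$ and $\kappa$ and for $0<\varepsilon\le1/2$, the worst-case number of steps needed to reach $q(x_k)\le\varepsilon q(x_1)$ is $\Theta(\kappa\ln(1/\varepsilon))$, with constants depending only on $c$.*

**Proof** Fix $(1+c)/2<w_1<w_2<1$ and put $w=w_1+w_2$. Choose $r_0\in(0,1)$ such that

$$r_0w_2>w_1,\qquad r_0(w-1)>c. \tag{3.7}$$

We apply Lemma 2.3 with $m=3$, $r\in[r_0,1)$ and

$$(a_0,a_1,a_2)=\Big(1,1,\frac1{2N}\Big),\qquad(h_0,h_1,h_2)=(1,N,1),$$

where $N$ will be large. From (2.6) and (2.7),

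$$R_1=1-\lambda,\qquad R_2=1-\lambda-N\lambda(2-\lambda),\qquad T_1=1-\lambda/2,$$

$$W=\lambda\Big(2-\lambda+\frac{R_2}{2N}\Big)=\frac\lambda2\Big((2-\lambda)^2+\frac{1-\lambda}N\Big). \tag{3.8}$$

The sequence $(T_j-T_0R_j)/W$ starts with $0,1$ and solves row $1$ of (2.6), so its last term is $1+N(1-\lambda)$. Also $(R_1-R_2T_1)/W=N$ by (2.7). Therefore

$$\begin{aligned}R&=w(1-\lambda)-w_2N\lambda(2-\lambda),&T&=w-w_1\lambda/2,\\ P&=w+w_2N(1-\lambda),&Q&=w_1N+T.\end{aligned} \tag{3.9}$$

We first check condition (i). As $N\to\infty$,

$$(R\mp rT)/N\to w_2\lambda(\lambda-2),\qquad(rP\pm Q)/N\to rw_2(1-\lambda)\pm w_1.$$

The coefficients converge uniformly for $r\in[r_0,1]$. So for large $N$, each $F_\pm$ vanishes at infinity and has two simple real poles, which tend to $0$ and $2$. The corresponding residues tend uniformly to

$$\frac{r(rw_2\pm w_1)}{2w_2}\qquad\text{and}\qquad\frac{r(rw_2\mp w_1)}{2w_2},$$

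which have a positive lower bound by (3.7).

By (3.9), the product of the two poles is $w(1\mp r)/(w_2N)$. Once the larger pole lies in $(1,3)$, it follows that

$$\frac{1-r}{3N}\le\theta_l^\pm\le3. \tag{3.10}$$

Thus (i) holds.

For (ii), we have $\delta_0=-r(w-1)\in(-1,-c)$. By (3.8), $\lambda_1$ and $\lambda_2$ tend to $2$ and satisfy

$$R_2(\lambda_i)^2=4N^2(2-\lambda_i)^2=4N(\lambda_i-1)\to\infty.$$

Hence, for $i=1,2$ and large $N$,

$$|\delta_i|=r\Big|\frac{1-w_1R_1(\lambda_i)}{R_2(\lambda_i)}-w_2\Big|<1.$$

Condition (iii) holds since $w_1<1$.

Fix one $N$ for which all these statements hold for every $r\in[r_0,1)$, and for which $\lambda_1,\lambda_2\in(1,3)$. Lemma 2.3 gives a run in dimension $3+2+2+3=10$ with $q(x_{k+3})=r^2q(x_k)$.

We next estimate the condition number. By (2.18), $\|p\|^2=\|p'\|^2=r^2+2N$. So $\|U\|$ and $\|A\|$ are bounded independently of $r$.

Write $x=x'+x''$ with $x'\in\ker A_0$ and $x''\perp\ker A_0$. By (3.10),

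$$x^TAx\ge\frac{1-r}{3N}\|x''\|^2+\|U^Tx\|^2. \tag{3.11}$$

By (2.13), $x'=-(p^Tx')z/r-(p'^Tx')D_{m-1}$. By (2.21), the vectors $z/r$ and $D_{m-1}$ both have norm $[\nu_0(1-\delta_0^2)]^{-1/2}$. This is bounded, because $\nu_0$ does not depend on $r$ and $|\delta_0|\le w-1<1$. Thus, with $C_1$ independent of $r$,

$$\|x'\|\le C_1\|U^Tx'\|\le C_1\big(\|U^Tx\|+\|U\|\,\|x''\|\big). \tag{3.12}$$

Relations (3.11) and (3.12) give $\mathrm{cond}(A)\le C/(1-r)$, where $C$ depends only on $c$. Taking $\kappa_0=C/(1-r_0)$ and $r=1-C/\kappa$ proves (3.6).

Finally, (3.6) and the monotonicity of $q(x_k)$ show that at least

$$\frac{\ln(1/\varepsilon)}{2\ln(1/r)}\ge\frac{r_0}{2C}\,\kappa\ln(1/\varepsilon)$$

steps are needed. Conversely, in any run and for $k\ge2$, Lemma 2.2 shows that $x_{k+1}$ minimizes $q$ over an affine set containing the line $x_k+\mathrm{span}\{g_k\}$. The steepest descent estimate $q(x_{k+1})\le\big(\frac{\kappa-1}{\kappa+1}\big)^2q(x_k)$ then gives the matching upper bound. $\square$

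These runs have $d_1\neq-g_1$. They can also be reached from the standard start, on a function that is quadratic near its minimizer but need not be convex.

**Corollary 3.4** *Consider a nonterminating run of Algorithm 2.1 on a quadratic (2.1) in $R^n$. There is a function $f\in C^\infty(R^{n+1})$ with bounded level sets, equal near its global minimizer to a quadratic with the same condition number, for which the following holds. Algorithm 2.1 has a run on $f$ with $d_1=-g_1$, with descent directions, and with*

$$g_{k+1}^Td_k=0,\qquad f(x_k)-f(x_{k+1})\ge-\tfrac12\alpha_kg_k^Td_k\qquad(k\ge1), \tag{3.13}$$

*whose tail is a tail of the given run.*

**Proof** Call a pair $(x,d)$ admissible if $g=Ax\neq0$ and $v=d+g$ satisfy $g^Tv=0$ and $d^TAv=0$. By Lemma 2.2, the pair $(\bar x,\bar d)$ at any restart index $t\ge2$ of the given run is admissible. Fix one such pair.

For an admissible pair with $v\ne0$, we have $g^TAv=v^TAv$. Define

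$$x^-=x-\frac{\|g\|^2}{v^TAv}\,v,\qquad g^-=Ax^-,\qquad d^-=\frac{\|g^-\|^2}{\|g\|^2}\,v.$$

Then $g^Tg^-=0$ and $v^Tg^-=-\|g\|^2$. Since $Ad^-$ is parallel to $g-g^-$, the pair $(x^-,d^-)$ is again admissible. One exact step of the two-term method, with $\beta$ as in (1.4), takes it to $(x,d)$.

This backward process, started at $(\bar x,\bar d)$, never meets $v=0$. Otherwise $(\bar x,\bar d)$ would belong to a classical conjugate gradient run. All later $\gamma_k$ would then vanish, and the given run would terminate. We thus obtain a two-term run $(x_k,d_k)$, $3\le k\le n+2$, ending at $(\bar x,\bar d)$.

Add a unit coordinate vector $e$, and extend $q$ by repeating an eigenvalue of $A$. With $v=d_3+g_3$ and a large $M$, put

$$u=-\frac{\|g_3\|^2}{\|v\|^2}v,\qquad g_1=u-Me,\qquad g_2=u+\frac{\|u\|^2}Me,\qquad d_1=-g_1.$$

Then $g_2^Td_1=0$, and (1.3)–(1.4) give

$$d_2=-(1+\|u\|^2/M^2)u,\qquad g_3^Td_2=0,\qquad\beta_3d_2=v.$$

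Since $y_1$ is parallel to $e$, every $\gamma_k$ vanishes while $t=1$. So the algorithm reproduces $d_3,\dots,d_{n+2}$ unless it restarts.

For $3\le k\le n+2$, the vectors $d_{k-1}$ and $g_k$ are orthogonal to $e$. Hence (1.6) and (1.7) hold with $t=1$ when $M$ is large. The first restart occurs at $k=n+3$, when the count (1.5) fails in dimension $n+1$, and it sets $t=n+2$. From there the algorithm follows the given run.

It remains to define $f$. Put $x_2=x_3-d_2$ and $x_1=x_2-d_1$. For large $M$, these points are distinct and lie outside $\{x:q(x)\le q(x_3)\}$. Add to $q$ two nonnegative smooth functions supported in small disjoint balls around $x_1$ and $x_2$, outside this set. They can be chosen so that the gradients at these points are $g_1$ and $g_2$, and so that $f(x_2)-f(x_3)$ and $f(x_1)-f(x_2)$ are as large as we wish. This gives (3.13) for $k=1,2$. For $k\ge3$ the steps are exact steps on $q$, so (3.13) holds with equality. $\square$

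Relation (3.13) implies the strong Wolfe conditions whenever the sufficient decrease parameter is at most $1/2$. So for every $c$, the method with the standard start and strong Wolfe steps can converge only linearly to a nondegenerate minimizer in five variables.

## 4. Some discussions

Our results concern Beale's coefficients (1.4) and the speed of convergence, so they do not conflict with the global convergence statements of [5]. They show that no fixed $c<1$ makes the angle test harmless. Moving $c$ towards $1$ raises the threshold in (3.1), but the worst case for $n\ge10$ and large $\kappa$ remains of steepest descent order. Adding Powell's orthogonality and descent tests [10] would not help, because the runs of Lemma 2.3 satisfy $g_{k-1}^Tg_k=0$ and $g_k^Td_k=-\|g_k\|^2$ for all $k\ge2$.

On quadratics there is a simple remedy: when (1.6) fails at iteration $k$, set $d_k=-g_k$ and $t=k$. The subsequent iterates are those of the classical method, for which $d_j^Td_t=\|g_j\|^2>0$, so the test never fails again. The modified method terminates within $2n-1$ steps from any start. Applying (2.2) before the restart and the classical bound after it gives

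$$q(x_k)\le16\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2(k-2)}q(x_1)\qquad(k\ge2).$$

Our examples are worst cases, and we do not know whether nontermination occurs for a set of starts of positive measure. We have also not determined the best dependence of $C$ on $c$ in Theorem 3.3, or whether that theorem holds for every $c$ when $5\le n\le9$.
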